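\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xt}{\tilde{\mathbf{X}}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Ph}{\hat{\mathbf{P}}}
\newcommand{\La}{\boldsymbol{\Lambda}}
\newcommand{\De}{\boldsymbol{\Delta}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\bt}{\tilde{\boldsymbol{\beta}}}
\newcommand{\ep}{\boldsymbol{\varepsilon}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

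\begin{document}

\begin{center}
{\large\bf A Short Proof of Consistent Subset Estimation\\[2pt]
for Martingale Regression Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Tsang and Dai (2020) estimate $m$ coefficients of a high-dimensional regression with $n$
dependent observations by least squares, after removing the leading principal components
from the predictors. Their main theorem states that the error is $O_p(\sqrt{m/n})$ even
when relevant predictors are omitted. We give a short, self-contained proof. A trace
inequality and two second-moment calculations show that the adjusted predictors lie within
$O_p(\sqrt m)$ of their idiosyncratic components, and the theorem then follows from the
Cauchy--Schwarz inequality. The proof uses no rotation matrix, no limit theory for
estimated factors or eigenvalues, and no cited perturbation theorem. It also needs fewer
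assumptions, and allows $m=o(n)$ in place of $m=o(\sqrt n)$.
\end{quotation}

\section{Introduction}

Let the responses $y_t$ be generated by
\begin{align}
y_t=\sum_{j=1}^p\beta_jx_{tj}+\varepsilon_t,\quad t=1,\ldots,n, \label{model}
\end{align}
or $\Y=\X\be+\ep$ in matrix form. In the martingale regression model of Tsang and Dai
(2020), $p$ may far exceed $n$, the observations may be serially dependent, and the errors
may be conditionally heteroskedastic. For a set $J\subset\{1,\ldots,p\}$ of size $m$, let
$\X_J$ and $\be_J$ collect the corresponding columns of $\X$ and entries of $\be$. Then
\begin{align}
\Y=\X_J\be_J+\w_J,\qquad \w_J=\X_{J^c}\be_{J^c}+\ep. \label{submodel}
\end{align}
Least squares in \eqref{submodel} is in general inconsistent, because the omitted predictors
in $\w_J$ are correlated with $\X_J$. This is known as the spill-over effect. Tsang and Dai
assume a factor model $\X=\F\La^T+\E$, project the estimated factors out of $\X_J$, and
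regress $\Y$ on the resulting matrix $\Xt_J$. Their main result, Theorem 4, is that this
estimator $\bt_J^0$ satisfies
\begin{align}
\norm{\bt_J^0-\be_J}=O_p\big(\sqrt{m/n}\big) \label{rate}
\end{align}
when the correct number of factors is used. Their proof is the only one of \eqref{rate} that
we have seen. Dai and Tsang (2021) is a later journal article on the method, but all
numbering and comparisons below refer to the 2020 version. The length of that proof has two
sources: \emph{rotation of the factors} and \emph{cross terms}.

\paragraph{Rotation of the factors:}
The estimated factors approximate $\F\mathbf H$ for a random matrix $\mathbf H$. Tsang and Dai
import this theorem from Bai and Ng (2002), together with four further bounds on $\mathbf H$
and on the associated Gram matrices and their inverses. From these they deduce that the
estimated and true factor projections are close. Bai and Ng (2020) shorten the imported
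theorem, but they retain $\mathbf H$ and need control of the inverse sample eigenvalues.
Beyhum and Gautier (2020) work directly with projections in a panel regression and bound
their error through the operator norm of the noise. Combined with the moment calculation
\eqref{mom2} below, a bound of that type gives the order $n^{-1/4}$, whereas $n^{-1/2}$ is
needed. One could instead apply to $\X\X^T$ the theorem of Davis and Kahan (1970), in the
form given by Yu, Wang and Samworth (2015), whose proof rests in turn on eigenvalue
perturbation inequalities. We use only the fact that the principal components fit $\X$ at
least as well as the true factors do. This variational idea is taken from Vu and Lei (2013,
Lemma 4.2 and Corollary 4.1). Since the common component has exactly low rank, the complete
argument is the single display \eqref{chain}.

\paragraph{Cross terms:}
Tsang and Dai first prove that $n^{-1}\Xt_J^T\Xt_J$ converges. They then split
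$\Xt_J^T\w_J$ into seven terms, which they bound separately. We replace both steps by the one
estimate
\begin{align}
\norm{\Xt_J-\E_J}=O_p(\sqrt m). \label{key}
\end{align}
It bounds the smallest singular value of $\Xt_J$ from below. It also reduces $\Xt_J^T\w_J$ to
$\E_J^T\w_J$, which contains nothing estimated and is controlled directly by the assumptions.
Estimated idiosyncratic components have been used as regressors by Kneip and Sarda (2011) and
Fan, Ke and Wang (2020), and Fan, Liao and Mincheva (2013) bound their mean squared error
under tail and mixing conditions. The two moment calculations behind \eqref{key} are
standard; see Lemma 1 and equation (5) of Bai and Ng (2020). Our contribution is to reduce
\eqref{rate} to these few elementary steps, each of which is proved here.

\medskip
Section 2 gives the estimator, the assumptions and the theorems. Section 3 records some
extensions that come with the argument. The Appendix contains the entire proof.

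\section{$\be_J$ estimation}

Throughout, $\norm{\cdot}$ is the Frobenius norm (the Euclidean norm for vectors),
$\norm{\cdot}_{\rm op}$ is the operator norm, and
$\smin(\mathbf B)=\min_{\norm{v}=1}\norm{\mathbf Bv}$. We write $\mathbf B\succeq\mathbf C$ if
$\mathbf B-\mathbf C$ is positive semidefinite. The set $J$, the vector $\be$ and the loadings
$\La$ are nonrandom and may vary with $n$. A set chosen independently of the data is treated
by conditioning on it. The constants $r\ge1$, $M\geq1$, $\bar\lambda$ and $c>0$ do not depend
on $n$.

\subsection{Factor model and estimator}

\noindent\textbf{Assumption A} (Model Design)
\begin{itemize}
\item[A1.] $\X=\F\La^T+\E$, where $\F\in\mathbb R^{n\times r}$ has rows $f_t^T$,
$\La\in\mathbb R^{p\times r}$ has rows $\lambda_j^T$, and $\E=(e_{tj})$ has rows $e_t^T$ and
columns $\E_j$.
\item[A2.] $n=O(p)$ and $m/n\to0$.
\item[A3.] $\sum_{j=1}^p|\beta_j|\le M$.
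\end{itemize}

\noindent\textbf{Assumption B} (Factors)
\begin{itemize}
\item[B1.] $n^{-1}\F^T\F$ converges in probability to a positive definite matrix.
\item[B2.] $\max_j\norm{\lambda_j}\le\bar\lambda$, and $p^{-1}\La^T\La$ converges to a positive
definite matrix.
\item[B3.] With $\gamma_p(s,t)=\Ex(e_s^Te_t)/p$, for all $s,t,i,j$:
\begin{itemize}
\item[(a)] $\Ex e_{ti}^2\le M$;
\item[(b)] $\sum_{s,t}|\gamma_p(s,t)|\le Mn$;
\item[(c)] $|\Ex(e_{ti}e_{tj})|\le|\tau_{ij}|$ for some $\tau_{ij}$ with
$\sum_{i,j}|\tau_{ij}|\le Mp$;
\item[(d)] $\Var(e_s^Te_t)\le Mp$.
\end{itemize}
\end{itemize}

These conditions are implied by Assumptions A and B of Tsang and Dai. They write $n=O(p)$ as
$p\ge O_p(n)$ and require $m^2/n\to0$. Parts (b) and (c) of B3 are contained in their B3.2 and
B3.3. Parts (a) and (d) follow by Jensen's inequality from their eighth- and fourth-moment
conditions B3.1 and B3.5. Their B3.4 and B4 are not needed.

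\begin{algorithm}[h]
\caption{$\be_J$ estimation with $k$ factors}
\textbf{INPUT}: $\X$, $\Y$, $J$, $k$.\\
\textbf{Step 1}: Take orthonormal eigenvectors for the $k$ largest eigenvalues of $\X\X^T$, and
let $\Ph$ be the orthogonal projection onto their span.\\
\textbf{Step 2}: Put $\Xt_J=(\I-\Ph)\X_J$.\\
\textbf{OUTPUT}: $\bt_J^0=(\Xt_J^T\Xt_J)^{-1}\Xt_J^T\Y$.
\end{algorithm}

Algorithm 1 gives the estimator of Tsang and Dai. Indeed, their estimator is defined only when
$\operatorname{rank}(\X)\ge k$. Their factor matrix $\hat\F^k$ is then $\X\mathbf V_k$ times an
invertible matrix, where $\mathbf V_k$ holds the $k$ leading eigenvectors of $\X^T\X$. By the
singular value decomposition, the projection onto its columns is $\Ph$.

They choose $k=\hat k\in\{1,\ldots,k_{\max}\}$ by an information criterion and state
\eqref{rate} given $\hat k=r$, which in their proof means working with $\hat\F^r$. We
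likewise take $k=r$. The bounds then hold for the data-driven estimator on the event
$\{\hat k=r\}$. They also hold conditionally on that event whenever its probability stays away
from zero.

\subsection{Consistency of $\bt_J^0$}

\noindent\textbf{Assumption C} (Selection set)
\begin{itemize}
\item[C1.] $\norm{n^{-1}\E_J^T\E_J-\G_J}_{\rm op}\to0$ in probability, where $\G_J\succeq c\I$.
\item[C2.] $\Ex\norm{\E_J^T\F}^2\le Mmn$.
\item[C3.] $\Ex\norm{\E_J^T\ep}^2\le Mmn$ and $\norm{\ep}=O_p(\sqrt n)$.
\item[C4.] $\Ex\norm{\E_J^T\E_i}^2\le Mmn$ for every $i\notin J$.
\end{itemize}

This is Assumption C of Tsang and Dai in matrix notation, with three points made explicit.
Their proof uses each of them, and the theorem fails if any one is dropped.

First, positive definiteness in C1 is uniform in $n$. This is automatic for a fixed $\G_J$, and
they use it at the end of the proof of their Theorem 3. Without it,
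$\X_J=\E_J=\mathbf 0$ and $\G_J=\I/n$ would be admissible.

Second, their C3 is printed with the summand $n^{-1/2}\sum_t\varepsilon_te_{tj}^2$. The square
is misplaced: the summand that they verify in their Example 2 and use in their Appendix is
$(n^{-1/2}\sum_t\varepsilon_te_{tj})^2$, as above.

Third, they do not list $\norm{\ep}=O_p(\sqrt n)$, but they use it to bound $\Xt_J^T\ep$. It
holds whenever $\Ex\varepsilon_t^2$ is uniformly bounded. Examples 1 and 2 show the need for
the last two points and play no part in the proof.

\paragraph{Example 1:}
Let $r=k_{\max}=1$, $p=n$, $J=\{1\}$ and $\be=\mathbf 0$. Take $\lambda_1=0$, and take
$\lambda_j=1$ and $\E_j=\mathbf 0$ for $j\ge2$. Let all $f_t$ and $e_{t1}$ be independent
$N(0,1)$, and put $\varepsilon_t=e_{t1}$. The printed form of C3 holds because
$\Ex e_{t1}^3=0$, and all the other assumptions hold as well. But $\Y=\X_J$, so the estimator
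equals $1$ while $\beta_1=0$.

\paragraph{Example 2:}
Modify Example 1 by setting $e_{t1}=0$ for even $t$. Let $\varepsilon_t=0$ for odd $t$, and let
$\varepsilon_t\sim N(0,a_t^2)$ for even $t$, independently of each other and of $\X$. Then
$\E_1^T\ep=0$, and every assumption except possibly $\norm{\ep}=O_p(\sqrt n)$ holds. The
leading unit eigenvector $u$ of $\X\X^T$ is a positive multiple of
$(p-1)(\F^Tu)\F+(\E_1^Tu)\E_1$. Almost surely neither coefficient vanishes, since otherwise
$\F^T\E_1=0$. For even $n$, the last entry $z_n=-u_n\E_1^Tu$ of $\Xt_J$ is therefore nonzero
almost surely. Given $\X$, the estimator is normal with standard deviation at least
$a_n|z_n|/\norm{\Xt_J}^2$. The law of $\X$ does not involve the $a_t$, so the estimator
diverges in probability along even $n$ if $a_n$ grows fast enough.

\medskip
The following two results contain Theorems 3 and 4 of Tsang and Dai for $k=r$. The second is
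the main theorem, and its proof does not use the first.

\begin{theorem}\label{gram}
Under Assumptions A, B and C,
$n^{-1}\norm{\Xt_J^T\Xt_J-\E_J^T\E_J}=O_p(m/\sqrt n)$. Hence, if $m^2/n\to0$, then
$n^{-1}\Xt_J^T\Xt_J-\G_J\to0$ in probability in operator norm, and also in Frobenius norm if
C1 holds in that norm.
\end{theorem}

\begin{theorem}\label{main}
Under Assumptions A, B and C, the estimator $\bt_J^0$ with $k=r$ is well defined with
probability tending to one, and
\[
\norm{\bt_J^0-\be_J}=O_p\big(\sqrt{m/n}\big).
\]
\end{theorem}

\section{Concluding Remarks}

The proof uses only two properties of the orthogonal projection $\Ph$. It has rank $r$, and
its residual sum of squares $\norm{(\I-\Ph)\X}^2$ is at most that of the projection onto the
true factors. Theorem \ref{main} therefore holds for any factor estimate with these two
properties, such as a least squares fit of rank $r$ under constraints that the true factor
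space satisfies.

The condition $n=O(p)$ serves only to simplify \eqref{ratio}. If A2 is replaced by
$m=o(\min(n,p))$, the same lines give $\norm{\Xt_J-\E_J}=O_p(\sqrt{m+mn/p})$ and
$\norm{\bt_J^0-\be_J}=O_p(\sqrt{m/n+m/p})$.

Like the original theorem, Theorem \ref{main} concerns a set $J$ that is not chosen from the
same data. The consistency of $\hat k$ and the coverage of the resampling intervals of Tsang
and Dai are separate questions, which we neither use nor address.

\section{Appendix}

Let $\bP$ be the orthogonal projection onto the column space of $\F$, and put
\[
\A=\F\La^T\La\F^T,\qquad \De=\X\X^T-\A,\qquad
\mu=\smin(\F)^2\smin(\La)^2,\qquad \R=\Xt_J-\E_J .
\]
The first lemma is deterministic.

\begin{lemma}\label{det}
If $\mu>0$, then
\[
\norm{\R}\le\frac{2\norm{\De}}{\mu}\norm{\X_J}+\frac{\norm{\F^T\E_J}}{\smin(\F)} .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{det}]
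Both $\bP$ and $\Ph$ have rank $r$. We have $\bP\A=\A$ and $\F\F^T\succeq\smin(\F)^2\bP$, so
$\A\succeq\mu\bP$. In an orthonormal eigenbasis of $\X\X^T$, the diagonal entries of $\bP$ lie
in $[0,1]$ and sum to $r$. Thus $\tr(\bP\X\X^T)$ is at most the sum of the $r$ largest
eigenvalues, which is $\tr(\Ph\X\X^T)$. In other words, $\tr\{(\Ph-\bP)(\A+\De)\}\ge0$.
Therefore
\begin{equation}\label{chain}
\begin{aligned}
\tfrac{\mu}{2}\norm{\Ph-\bP}^2
&=\mu\tr\{(\I-\Ph)\bP\}\le\tr\{(\I-\Ph)\A\}=\tr\{(\bP-\Ph)\A\}\\
&\le\tr\{(\Ph-\bP)\De\}\le\norm{\Ph-\bP}\,\norm{\De},
\end{aligned}
\end{equation}
and so $\norm{\Ph-\bP}\le2\norm{\De}/\mu$. Since $(\I-\bP)\X_J=(\I-\bP)\E_J$,
\[
\R=(\bP-\Ph)\X_J-\bP\E_J .
\]
Finally, $\F\F^T\succeq\smin(\F)^2\bP$ gives $\norm{\bP\E_J}\le\norm{\F^T\E_J}/\smin(\F)$.
\end{proof}

\begin{lemma}\label{prob}
Under Assumptions A, B and C2, $\norm{\R}=O_p(\sqrt m)$, and $\operatorname{rank}(\X)\ge r$
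with probability tending to one.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{prob}]
By A1, $\De=\F(\E\La)^T+(\E\La)\F^T+\E\E^T$. By B3(a) and the Cauchy--Schwarz inequality,
$|\gamma_p(s,t)|\le M$. Hence B2 and B3 give
\begin{align}
\Ex\norm{\E\La}^2&=\sum_{t}\sum_{i,j}\lambda_i^T\lambda_j\,\Ex(e_{ti}e_{tj})
\le\bar\lambda^2Mnp, \label{mom1}\\
\Ex\norm{\E\E^T}^2&=\sum_{s,t}\big\{p^2\gamma_p(s,t)^2+\Var(e_s^Te_t)\big\}
\le M^2np^2+Mn^2p. \label{mom2}
\end{align}
By B1 and B2, $\mu>0$ with probability tending to one, $\norm{\F}=O_p(\sqrt n)$,
$1/\smin(\F)=O_p(n^{-1/2})$ and $1/\mu=O_p(1/(np))$. Markov's inequality and A2 now yield
\begin{align}
\norm{\De}/\mu=O_p(n^{-1/2}+p^{-1/2})=O_p(n^{-1/2}). \label{ratio}
\end{align}
Also $\norm{\X_J}\le\bar\lambda\sqrt m\,\norm{\F}+\norm{\E_J}=O_p(\sqrt{mn})$ by B3(a), and
$\norm{\F^T\E_J}=O_p(\sqrt{mn})$ by C2. Both terms in Lemma \ref{det} are thus $O_p(\sqrt m)$.
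The rank statement follows from \eqref{ratio}, since $v^T\X\X^Tv\ge\mu-\norm{\De}$ for every
unit vector $v$ in the column space of $\F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gram}]
By Lemma \ref{prob} and B3(a),
\[
\norm{\Xt_J^T\Xt_J-\E_J^T\E_J}\le2\norm{\E_J}\norm{\R}+\norm{\R}^2=O_p(m\sqrt n).
\]
The second assertion follows from C1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By C1, Lemma \ref{prob} and $m/n\to0$, with probability tending to one
\[
\smin(\Xt_J)\ge\smin(\E_J)-\norm{\R}\ge\tfrac12\sqrt{cn},
\]
and then $\Xt_J^T\Xt_J$ is invertible. Since $\I-\Ph$ is an orthogonal projection,
$\Xt_J^T\X_J=\Xt_J^T\Xt_J$. On this event \eqref{submodel} therefore gives
\begin{align}
\norm{\bt_J^0-\be_J}=\norm{(\Xt_J^T\Xt_J)^{-1}(\E_J+\R)^T\w_J}
\le\frac{4}{cn}\Big(\norm{\E_J^T\w_J}+\norm{\R}\,\norm{\w_J}\Big). \label{final}
\end{align}
Write
\[
\w_J=\F a+\sum_{i\notin J}\beta_i\E_i+\ep,\qquad
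a=\sum_{i\notin J}\beta_i\lambda_i,
\]
where $\norm{a}\le\bar\lambda M$ by A3 and B2. The triangle inequality, A3 and C2--C4 give
\[
\Ex\norm{\E_J^T\w_J}\le(\bar\lambda M+M+1)\sqrt{Mmn}.
\]
Moreover $\norm{\w_J}=O_p(\sqrt n)$, because $\norm{\F}$ and $\norm{\ep}$ are $O_p(\sqrt n)$ and
$\Ex\sum_i|\beta_i|\norm{\E_i}\le M\sqrt{Mn}$. With Lemma \ref{prob}, both terms in the
parentheses in \eqref{final} are $O_p(\sqrt{mn})$. Hence
$\norm{\bt_J^0-\be_J}=O_p(\sqrt{m/n})$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Bai, J. and Ng, S. (2002). Determining the number of factors in
approximate factor models. \emph{Econometrica} \textbf{70}, 191--221.

Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions.
arXiv:2008.00254.

Beyhum, J. and Gautier, E. (2020). Factor and factor loading augmented estimators for panel
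regression. arXiv:2010.01837.

Dai, W. and Tsang, K. W. (2021). Hybrid resampling confidence intervals for change-point or
stationary high-dimensional stochastic regression models. \emph{Statistica Sinica}
\textbf{31}, 2239--2255.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III.
\emph{SIAM Journal on Numerical Analysis} \textbf{7}, 1--46.

Fan, J., Ke, Y. and Wang, K. (2020). Factor-adjusted regularized model selection.
\emph{Journal of Econometrics} \textbf{216}, 71--85.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding
principal orthogonal complements. \emph{Journal of the Royal Statistical Society, Series B}
\textbf{75}, 603--680.

Kneip, A. and Sarda, P. (2011). Factor models and variable selection in high-dimensional
regression analysis. \emph{Annals of Statistics} \textbf{39}, 2410--2447.

Tsang, K. W. and Dai, W. (2020). Selective confidence intervals for martingale regression
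model. arXiv:2005.08415.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions.
\emph{Annals of Statistics} \textbf{41}, 2905--2947.

Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis--Kahan theorem for
statisticians. \emph{Biometrika} \textbf{102}, 315--323.

\endgroup

\end{document}
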